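# Quadratic Cuts Do Not Accelerate: The Complexity of QCSC and SQDP on Smooth Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the condition number $\kappa$ enters the complexity of QCSC and SQDP, the two methods with quadratic cuts of Guigues and Washington. Although QCSC keeps all its cuts, it is not accelerated, even on quadratic objectives. Its worst-case number of iterations on these objectives is $(\frac12+o(1))\kappa\log(1/\varepsilon)$ as $\kappa\to\infty$ and the relative accuracy $\varepsilon\to0$. The same constant gives the worst asymptotic rate over all twice continuously differentiable objectives. Slow convergence also occurs without constraints: a packing linear program yields a quadratic and a finite set of initial cuts from which QCSC needs about $(\kappa/4)\log(1/\varepsilon)$ iterations. For smooth $T$-stage problems coupled through their costs, we show that SQDP converges linearly. Its complexity is of order $\kappa^{T-1}\log(1/\varepsilon)$, and this order is attained by deterministic quadratic programs.

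**Keywords.** Cutting-plane method, quadratic cuts, SDDP, lower complexity bounds.

**AMS subject classifications:** 90C15, 90C25, 90C60.

## 1 Introduction

In this paper, we study two methods proposed by Guigues and Washington (2025). The first, QCSC (Quadratic Cuts for Strongly Convex optimization), is a variant of the method of Kelley (1960) for the problem
$$\tilde f_*=\min\{\tilde f(x): x\in X\},\qquad \tilde f=f+\frac{\mu}{2}\|\cdot\|^2, \tag{1}$$
where $f$ is convex and $\mu>0$. At each iteration it minimizes the maximum of all quadratic minorants of $\tilde f$ found so far. The second, SQDP (Stochastic Quadratic Dynamic Programming), uses the same cuts within the SDDP method of Pereira and Pinto (1991). When $\nabla f$ is $L$-Lipschitz and $\kappa=L/\mu$, the bound of Guigues and Washington for QCSC has leading term $8\kappa\log(1/\varepsilon)$. For SQDP they prove convergence without a rate.

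Their analysis of QCSC only combines the newest cut with the previous model, whereas the method reoptimizes over all cuts. In their experiments, iteration counts can scale roughly like $\mu^{-1/2}$: they are 194, 43, and 15 for $\mu=1,10,100$ on the nonsmooth MaxQuad problem. This suggests a question. *Does full memory give QCSC the accelerated complexity $\sqrt\kappa\log(1/\varepsilon)$, at least on quadratic objectives?*

We show that it does not. For quadratic objectives on sets of diameter $D$, the worst-case number of iterations needed to reach absolute accuracy $\bar\varepsilon$ lies between
$$\Big(\frac\kappa2-3\Big)\log\frac{LD^2}{7\bar\varepsilon}\qquad\text{and}\qquad\Big(\frac\kappa2+\sqrt\kappa+1\Big)\log\frac{LD^2}{2\bar\varepsilon}+2\kappa+4 .$$
The lower bound uses active constraints, so we also give two unconstrained examples. One is a quadratic started from finitely many cuts, and the other is a smooth function started from one point. Finally, we show that each additional stage costs SQDP another factor of order $\kappa$.

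Once the term $\frac\mu2\|\cdot\|^2$ is split off, QCSC is the bundle method of Teo et al. (2010). They proved upper bounds of order $1/(\mu\varepsilon)$ for Lipschitz losses and $\kappa\log(1/\varepsilon)$ for smooth losses. The closest earlier lower bound is that of Saha et al. (2009), who showed that the first of these orders is attained by a nonsmooth function. For smooth problems, oracle lower bounds give only $\sqrt\kappa\log(1/\varepsilon)$, see Nesterov (2004). Drusvyatskiy et al. (2018) also use quadratic cuts. They remark that the scheme with one aggregated cut is suboptimal, and they reach the accelerated rate by computing cuts away from the minimizer of the model.

For multistage problems, the bounds of Lan (2022) and Zhang and Sun (2022) are exponential in the state dimension. For deterministic strongly convex Lipschitz problems, Barros et al. (2026) obtained a dimension-free bound of order $\varepsilon^{-(2^{T-1}-1)}\log(1/\varepsilon)$, and Barros and Guigues (2026) treat a stochastic variant. As in Barros et al. (2026), our upper bound for SQDP passes progress backward one stage at a time. We know of no earlier sharp constant for QCSC, and of no matching bounds in $\kappa$ for SQDP.

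We proceed as follows. Section 2 gives the sharp complexity of QCSC, and Section 3 deals with unconstrained problems. Section 4 contains the bounds for SQDP. Section 5 lists the cases that remain open. Two proofs are deferred to the appendices.

### 1.1 Basic definitions and notation

We use the Euclidean inner product and norm on $\mathbb R^n$, with canonical basis $(e_i)$. A function is $\mu$-convex if it remains convex after subtracting $\frac\mu2\|\cdot\|^2$, and $L$-smooth if its gradient is $L$-Lipschitz. For a differentiable $\mu$-convex function $\Psi$, the quadratic cut at $v$ is
$$q_\Psi(x,v)=\Psi(v)+\langle\nabla\Psi(v),x-v\rangle+\frac\mu2\|x-v\|^2\le\Psi(x).$$
Throughout, $\kappa=L/\mu$. Multiplying the costs, $\mu$, and $L$ by a positive constant does not change the iterates, so all examples are built with $\mu=1$ and $L=\kappa$.

## 2 QCSC algorithm

### 2.1 Statement of the algorithm

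We make the following assumption on (1).

(A) The function $f:\mathbb R^n\to\mathbb R$ is convex and $L$-smooth, and $X$ is nonempty, convex, and compact, with diameter $D$.

Given $x_0\in X$, iteration $k\ge1$ of QCSC computes
$$\Gamma_k=\max_{i<k}q_{\tilde f}(\cdot,x_i),\qquad x_k=\operatorname*{argmin}_{x\in X}\Gamma_k(x),\qquad t_k=\tilde f(y_k)-\Gamma_k(x_k),$$
where $y_k$ is a best point among the $x_i$ with $i\le k$. The gap $t_k$ is nonincreasing and bounds $\tilde f(y_k)-\tilde f_*$. The method stops when $t_k\le\bar\varepsilon$. Since $\Gamma_k$ is $\mu$-convex, $x_k$ is unique, so none of our examples depends on how ties are broken.

We often use the optimality condition for this subproblem. A point minimizes $\Gamma_k$ on $X$ if and only if it minimizes on $X$ some convex combination of the cuts that are active at that point.

### 2.2 Complexity analysis of QCSC

Part a) of the next theorem follows from the standard argument. Parts b) and c) gain a factor of two, which turns out to be best possible.

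**Theorem 2.1 (Complexity of QCSC).** *Let (A) hold with $\kappa\ge4$, and set $K=\kappa/2+\sqrt\kappa$.*

a) *For every $k\ge1$, we have $t_k\le\big(\frac{\kappa}{\kappa+1}\big)^{k-1}\frac{LD^2}{2}$.*

b) *If $f$ is quadratic and $0<\bar\varepsilon\le LD^2/2$, then QCSC stops after at most $(K+1)\log\frac{LD^2}{2\bar\varepsilon}+2\kappa+4$ iterations.*

c) *If $f$ is twice continuously differentiable near the solution of (1), then $\limsup_k t_k^{1/k}\le K/(K+1)$.*

We prove Theorem 2.1 in Appendix A.

### 2.3 A matching lower bound

In our example the iterates visit the edges of a simplex in cyclic order while slowly approaching a vertex. We state the mechanism separately because it is used again in Section 4.

Let $\rho\in(0,1)$ and $\eta\in(0,1/2]$, and set
$$c=\frac{\rho(1+\eta\rho)}{1-\eta^2},\qquad b=\frac{c\rho^2(\rho+\eta)}{1-\rho^2}. \tag{2}$$
Take $h\ge c/\eta$ and an integer $n\ge6$ such that
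$$\rho^{2-n}\ge1+\max\{h/b,\ 1/(\eta\rho)\}. \tag{3}$$
Index the coordinates of $\mathbb R^n$ modulo $n$. Let $H$ be the symmetric matrix whose nonzero entries are
$$H_{i,i}=h,\qquad H_{i,i\pm1}=-c,\qquad H_{i,i\pm2}=c\eta .$$
For $k\ge0$, define
$$z_k=\rho^ke_k,\qquad \ell_k(x)=\langle Hz_k,x\rangle-b\rho^{2k}.$$
The simplex $\Sigma=\operatorname{conv}\{0,z_0,\dots,z_{n-1}\}$ contains every $z_k$.

**Lemma 2.2.** *For every $k\ge1$, the point $z_k$ minimizes $\frac12\|x\|^2+\max_{0\le i<k}\ell_i(x)$ on $\Sigma$.*

**Proof.** Let $\lambda=\eta\rho/(1+\eta\rho)$.

For $k=1$, the gradient at $z_1$ is $g=z_1+Hz_0$. Its inner product with every vertex of $\Sigma$ other than $z_1$ and $z_{n-1}$ is nonnegative. By (2) and (3), we have $\rho\le c(1-\lambda)$ and $\rho^{n-2}\le\lambda$. Hence
$$\langle g,z_1\rangle=\rho(\rho-c)\le-c\rho\lambda\le-c\rho^{n-1}=\langle g,z_{n-1}\rangle<0 .$$
Thus $z_1$ minimizes $\langle g,\cdot\rangle$ on $\Sigma$, and it is optimal.

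Now let $k\ge2$. For $1\le l\le k$,
$$\rho^{-2k}\ell_{k-l}(z_k)=\rho^{-l}H_{k,k-l}-b\rho^{-2l}. \tag{4}$$
By the choice of $b$, the values of (4) at $l=1$ and $l=2$ are equal, and they exceed $-b\rho^{-4}$. For $3\le l\le n-3$ we have $H_{k,k-l}=0$, so (4) is at most $-b\rho^{-4}$. For $l\ge n-2$, condition (3) shows that (4) is at most
$$\rho^{-l}(h-b\rho^{-l})\le-b\rho^{-l}\le-b\rho^{-4}.$$
Therefore $\ell_{k-1}$ and $\ell_{k-2}$ are active at $z_k$.

The gradient at $z_k$ of $\frac12\|\cdot\|^2+(1-\lambda)\ell_{k-1}+\lambda\ell_{k-2}$ is
$$\frac{\rho^k}{c(1-\eta^2)}\Big[c(1-\eta^2)e_k+H(e_{k-1}+\eta e_{k-2})\Big].$$
In positions $k+1,k,\dots,k-4$, the vector in brackets has entries
$$c\eta,\quad 0,\quad h-c\eta,\quad h\eta-c,\quad 0,\quad c\eta^2,$$
and its other entries vanish. This gradient is nonnegative and orthogonal to $z_k$. Since $\Sigma\subset\mathbb R^n_+$, the point $z_k$ is optimal. ∎

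**Theorem 2.3.** *For every $\kappa\ge15$, there are a quadratic $f$ and a simplex $X$ satisfying (A), in dimension $O(\kappa\log\kappa)$, and a point $x_0\in X$, such that QCSC satisfies*
$$\tilde f(y_k)-\tilde f_*\ge\frac{LD^2}{7}\exp\Big(-\frac{2k}{\kappa-6}\Big)\qquad\text{for all }k\ge1 .$$

**Proof.** Let $\tau=1/(\kappa-6)$, $\rho=e^{-\tau}$, and $\eta=\rho^{-1}-\rho=2\sinh\tau$. Then $2\tau\le\eta\le1/4$, and (2) gives
$$b=\frac c\eta,\qquad 1\le\rho(2-\rho^2)\le c\le\frac1{1-\eta}.$$
Take $h=2b$ and the smallest $n\ge6$ satisfying (3), which is $O(\kappa\log\kappa)$.

The matrix $H$ is diagonally dominant, hence positive semidefinite. Moreover,
$$\|H\|\le c\Big(\frac2\eta+2+2\eta\Big)\le\frac2\eta+\frac{2(2+\eta)}{1-\eta}\le\frac1\tau+6=\kappa .$$

Let $f(x)=\frac12\langle Hx,x\rangle$, $X=\Sigma$, and $x_0=z_0$. Since $h=2b$, we have $q_{\tilde f}(\cdot,z_k)=\frac12\|\cdot\|^2+\ell_k$. Lemma 2.2 and induction give $x_k=z_k$ for all $k$.

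It follows that $\tilde f_*=0$ and $\tilde f(y_k)=\frac12(h+1)\rho^{2k}$. The result now follows from $D^2\le2$ and
$$h+1\ge\frac1{\sinh\tau}+1\ge\frac1\tau\ge\frac{3\kappa}5 .\qquad∎$$

**Remark 2.4.** In this example and those of Section 3, we can make $\mu$ the exact constant of strong convexity of $\tilde f$. Add a coordinate on which $f$ does not depend, ranging over a short interval around $0$. The iterates stay at $0$ in this coordinate.

## 3 QCSC on unconstrained problems

In this section $X=\mathbb R^n$. The results hold equally for any closed convex set containing the iterates, such as a large ball.

### 3.1 Quadratic objectives

Let $f(x)=\frac12\langle Hx,x\rangle$ and $\mu=1$. Then
$$\tilde f(x)-q_{\tilde f}(x,v)=\tfrac12\langle H(x-v),x-v\rangle .$$
The cuts active at $x_k$ are thus those of its nearest predecessors in the metric defined by $H$. The optimality condition says that $x_k=-H\bar x$ for some $\bar x$ in the convex hull of these predecessors.

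We look for a slowly contracting spiral with this property. Rotating trajectories were used by Goujaud et al. (2023) to rule out acceleration of the heavy-ball method. Ours comes from a linear program similar to the packing bounds of Delsarte et al. (1977). The primal solution gives the frequencies of the spiral, and the derivative of the dual polynomial gives the multipliers of the cuts.

**Lemma 3.1.** *Let $0<\tau\le1/2$, $\omega=e^\tau$, and $m=\lceil\tau^{-1}\log4\rceil$. There are a probability measure $\nu$ on $[0,\pi]$ with at most $m+1$ atoms, and weights $\lambda_1,\dots,\lambda_m\ge0$ with sum one, such that the following hold with $r(l)=\int\cos(l\theta)\,d\nu(\theta)$.*

a) *Every $l$ with $\lambda_l>0$ maximizes $\omega^lr(l)-\frac12\omega^{2l}$ over all integers $l\ge1$.*

b) *At every atom $\theta$ of $\nu$, the number $\sum_l\lambda_l\omega^le^{-\mathrm il\theta}$ is real and at most $-(2/\tau+4/\sqrt\tau+4)^{-1}$.*

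**Proof.** *Step 1: the linear program.* Consider
$$V=\min_\nu\ \max_\alpha\ \sum_{l=1}^m\alpha_l\Big(\omega^l\int\cos(l\theta)\,d\nu(\theta)-\frac12\omega^{2l}\Big),$$
where $\nu$ ranges over probability measures on $[0,\pi]$ and $\alpha$ over the unit simplex. The payoff depends on $\nu$ only through a point in the convex hull of a compact curve in $\mathbb R^m$. By the minimax and Carathéodory theorems, there is a saddle point $(\nu,\alpha)$ in which $\nu$ has at most $m+1$ atoms.

Testing with the uniform measure gives $V\le-1/2$. Testing with $\alpha_1=1$ gives $V\ge-\omega-\omega^2/2\ge-4$. For $l>m$ we have $\omega^l\ge4$, so $\omega^l-\omega^{2l}/2\le-4\le V$. Together with the optimality of $\alpha$, this shows that
$$r(l)\le w(l):=V\omega^{-l}+\tfrac12\omega^l\quad\text{for all }l\ge1,\quad\text{with equality if }\alpha_l>0. \tag{5}$$
Define
$$\bar l=\sum_l l\alpha_l,\qquad\lambda_l=l\alpha_l/\bar l .$$
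Then (5) proves a).

Let $Y_l=\alpha_l\omega^l$ for $1\le l\le m$ and $Y_l=0$ for $l>m$. Set
$$P(\theta)=\sum_{l\ge1}Y_l\cos(l\theta),\qquad p=-\min_{\mathbb R}P .$$
Since $P$ is nonzero and has mean zero, $p>0$. By the optimality of $\nu$, every atom is a global minimizer of $P$. In particular,
$$\sum_{l\ge1}Y_lw(l)=\int P\,d\nu=-p. \tag{6}$$

*Step 2: the sum in b) is real and negative.* Let $\theta$ be an atom. The imaginary part of $\sum_l lY_le^{-\mathrm il\theta}$ is $P'(\theta)=0$. For the real part, Fejér's identity $l=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{1-\cos l\varphi}{1-\cos\varphi}\,d\varphi$ gives
$$\sum_{l\ge1}lY_l\cos(l\theta)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{P(\theta)-\frac12[P(\theta+\varphi)+P(\theta-\varphi)]}{1-\cos\varphi}\,d\varphi .$$
The numerator is nonpositive and has mean $-p$, while the denominator is at most $2$. Therefore
$$\sum_l\lambda_l\omega^le^{-\mathrm il\theta}\le-\frac p{2\bar l}. \tag{7}$$

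*Step 3: a bound on $\bar l/p$.* Put $Y_0=2p$ and $Y_{-l}=Y_l$. Then $\sum_{l\in\mathbb Z}Y_le^{\mathrm il\theta}=2(P(\theta)+p)\ge0$. Let $\tilde Y$ be the piecewise linear interpolant of $(Y_l)$. Its Fourier transform is
$$2(P(\theta)+p)\Big(\frac{\sin(\theta/2)}{\theta/2}\Big)^2\ge0,$$
so $\tilde Y$ is a positive definite function.

The sequence $Z_l=\tilde Y((1+1/m)l)$ is therefore positive definite. It is also nonnegative and finitely supported, and
$$Z_l=Y_l+\frac lm(Y_{l+1}-Y_l)\qquad(l\ge0).$$
Integrate $Z_0+2\sum_{l\ge1}Z_l\cos(l\theta)\ge0$ against $\nu$. By (5) and (6),
$$0\le m\Big(p+\sum_{l\ge1}Z_lw(l)\Big)=\sum_{l\ge1}l(Y_{l+1}-Y_l)w(l)=p-\sum_{l\ge1}(l-1)Y_l\,[w(l)-w(l-1)].$$
Since $V\le-1/2$,
$$w(l)-w(l-1)\ge(\omega-1)\frac{\omega^{-l}+\omega^{l-1}}2\ge\frac{\omega-1}{\sqrt\omega}\ge\tau .$$
Using $Y_l\ge\alpha_l$, we obtain
$$p\ge\tau(\bar l-1). \tag{8}$$

Positive definiteness also gives $\alpha_l\le Y_l\le Y_0=2p$. Spread each mass $\alpha_l$ uniformly on $[l-1,l]$. The resulting density on $\mathbb R_+$ is at most $2p$, so its mean $\bar l-\frac12$ is at least $1/(4p)$. With (8), this gives $p^{-2}-2p^{-1}\le4/\tau$, and hence $p^{-1}\le2+2/\sqrt\tau$. Using (8) once more,
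$$\frac{2\bar l}p\le\frac2\tau+\frac2p\le\frac2\tau+\frac4{\sqrt\tau}+4 .$$
Together with (7), this proves b). ∎

In the next theorem, the initial model contains the cuts at several points.

**Theorem 3.2.** *Let $\kappa\ge15$ and $N=\kappa/4-\sqrt{\kappa/2-1}$. There are a convex $L$-smooth quadratic $f$ in dimension $O(\kappa)$ and points $x_{1-m},\dots,x_0$, with $m=O(\kappa)$, such that unconstrained QCSC started from the cuts at these points satisfies*
$$\tilde f(y_k)-\tilde f_*=e^{-k/N}\big(\tilde f(x_0)-\tilde f_*\big)>0\qquad\text{for all }k\ge1 .$$

**Proof.** Let $\tau=1/(2N)=(\sqrt{\kappa/2-1}-1)^{-2}$. Then $\tau\le1/2$ and $2/\tau+4/\sqrt\tau+4=\kappa$. Apply Lemma 3.1, and let $\theta_1,\dots,\theta_d$ be the atoms of $\nu$, with masses $\nu_1,\dots,\nu_d$. By b), there are numbers $h_j\in(0,\kappa]$ such that
$$h_j\sum_l\lambda_l\omega^le^{-\mathrm il\theta_j}=-1. \tag{9}$$

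Identify $\mathbb R^{2d}$ with $\mathbb C^d$. Let $H=\operatorname{diag}(h_1,\dots,h_d)$, let $f(x)=\frac12\langle Hx,x\rangle$, and define
$$x_k=\omega^{-k}\Big(\sqrt{\nu_j/h_j}\;e^{\mathrm ik\theta_j}\Big)_{j=1}^d\qquad(k\ge1-m).$$
For $k\ge1$ and $1\le l\le k+m-1$, a direct computation gives
$$q_{\tilde f}(x_k,x_{k-l})=\tfrac12\|x_k\|^2+\omega^{-2k}\big(\omega^lr(l)-\tfrac12\omega^{2l}\big).$$
By a), the cuts at the points $x_{k-l}$ with $\lambda_l>0$ are active in $\Gamma_k$ at $x_k$. By (9), the gradient of their convex combination at $x_k$ is
$$x_k+\sum_l\lambda_lHx_{k-l}=0 .$$
Thus $(x_k)$ is the sequence generated by QCSC. Finally, $\tilde f_*=0$ and $\tilde f(x_k)=\omega^{-2k}\tilde f(x_0)$. ∎

For comparison, the gradient method with step $2/(L+2\mu)$ multiplies the error on a quadratic by at most $(\kappa/(\kappa+2))^2$ per iteration. It therefore needs at most about $(\kappa/4)\log(1/\varepsilon)$ iterations, with no memory at all.

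### 3.2 A single starting point

If the objective is not required to be quadratic, one starting point suffices.

**Proposition 3.3.** *For every $\kappa\ge242$, there are a convex $L$-smooth function $f$ in dimension $O(\kappa)$ and a point $x_0$ from which unconstrained QCSC satisfies*
$$\tilde f(y_k)-\tilde f_*\ge\tfrac12e^{-2000k/\kappa}\big(\tilde f(x_0)-\tilde f_*\big)>0\qquad\text{for all }k\ge1 .$$

We prove Proposition 3.3 in Appendix B.

## 4 Complexity analysis of SQDP

### 4.1 Problem class and algorithm

Consider the dynamic programming equations
$$\mathcal Q_t(x)=\mathbb E\Big[\min_{y\in\mathcal X_t}f_t(y,x,\xi_t)+\mathcal Q_{t+1}(y)\Big],\qquad t=1,\dots,T,$$
with $T\ge2$ and $\mathcal Q_{T+1}=0$. The optimal value is $v_*=\mathcal Q_1(x_0)$. We assume the following.

(H0) The vector $\xi_1$ is deterministic. The vectors $\xi_2,\dots,\xi_T$ are independent and finitely supported, and each realization has probability at least $\underline p>0$.

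(H1) Each $\mathcal X_t$ is nonempty, convex, and compact. Moreover,
$$f_t(y,x,\xi)=\phi_t(y,x,\xi)+\frac\mu2(\|y\|^2+\|x\|^2),$$
where $\phi_t(\cdot,\cdot,\xi)$ is convex and $L$-smooth on $\mathbb R^{2n}$.

Given models $\mathcal Q_t^k$, with $\mathcal Q^k_{T+1}=0$, define on $\mathbb R^n$
$$V_t^k(x)=\mathbb E\Big[\min_{y\in\mathcal X_t}f_t(y,x,\xi_t)+\mathcal Q^k_{t+1}(y)\Big].$$
For each realization, the minimum in brackets minus $\frac\mu2\|x\|^2$ is convex in $x$. At every point it is touched from above by a function $\phi_t(y,\cdot,\xi)+\text{constant}$, where $y$ is the minimizer. Hence $V_t^k-\frac\mu2\|\cdot\|^2$ is convex and $L$-smooth, and its gradient is the expectation of $\nabla_x\phi_t$ at the minimizers.

Iteration $k\ge1$ of SQDP has two passes.

**Forward pass.** Sample a scenario $(\xi_t^k)$ independently of the past, and set $x_0^k=x_0$. For $t=1,\dots,T-1$, let $x_t^k$ minimize $f_t(\cdot,x^k_{t-1},\xi_t^k)+\mathcal Q^{k-1}_{t+1}$ on $\mathcal X_t$.

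**Backward pass.** For $t=T,\dots,2$, set $\mathcal C_t^k=q_{V_t^k}(\cdot,x^k_{t-1})$ and $\mathcal Q_t^k=\max_{0\le i\le k}\mathcal C_t^i$.

Iteration $0$ is a backward pass at given points $x_t^0\in\mathcal X_t$. This corresponds to the initialization of Guigues and Washington (2025) with affine functions whose slopes produce these points and whose constant terms are very negative.

By induction, $\mathcal Q_t^k\le V_t^k\le V_t^{k+1}\le\mathcal Q_t$ on $\mathbb R^n$. Let $\mathrm{LB}_k=V_1^k(x_0)$, and let $\mathrm{UB}_k$ be the expected cost of the policy that minimizes $f_t+\mathcal Q^k_{t+1}$ at each stage. Then $\mathrm{LB}_k\le v_*\le\mathrm{UB}_k$.

### 4.2 Linear convergence

**Theorem 4.1.** *Let (H0) and (H1) hold with $\kappa\ge1$, and set $K_T=(2\kappa)^{T-1}/\underline p^{\,T-2}$. For every $k\ge0$,*
$$\mathbb E[v_*-\mathrm{LB}_k]\le(1-1/K_T)^k(v_*-\mathrm{LB}_0),\qquad \mathbb E[\mathrm{UB}_k-\mathrm{LB}_k]\le K_T\,\mathbb E[v_*-\mathrm{LB}_k].$$

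**Proof.** Fix $k\ge1$, and define the nonnegative numbers
$$\delta_t=(V_t^k-V_t^{k-1})(x^k_{t-1}),\qquad d_t=(V_t^{k-1}-\mathcal Q_t^{k-1})(x^k_{t-1}),$$
the second for $t\ge2$. Note that $\delta_1=\mathrm{LB}_k-\mathrm{LB}_{k-1}$.

Fix $t<T$, and write $y=x_t^k$ and $a=d_{t+1}+\delta_{t+1}$. There is a convex combination $\bar{\mathcal C}$ of the cuts of $\mathcal Q^{k-1}_{t+1}$ active at $y$ such that $y$ minimizes on $\mathcal X_t$ the $2\mu$-convex function
$$F=f_t(\cdot,x^k_{t-1},\xi_t^k)+\bar{\mathcal C}.$$
The function $V^k_{t+1}-\bar{\mathcal C}$ is nonnegative and $L$-smooth on $\mathbb R^n$, and it equals $a$ at $y$. Its gradient $g$ at $y$ therefore satisfies $\|g\|^2\le2La$. We also have $\mathcal C^k_{t+1}-\bar{\mathcal C}=a+\langle g,\cdot-y\rangle$.

Since $\mathcal Q^k_{t+1}\ge(1-1/\kappa)\bar{\mathcal C}+\mathcal C^k_{t+1}/\kappa$, every $u\in\mathcal X_t$ satisfies
$$\begin{aligned}f_t(u,x^k_{t-1},\xi_t^k)+\mathcal Q^k_{t+1}(u)&\ge F(y)+\mu\|u-y\|^2+\frac{a+\langle g,u-y\rangle}{\kappa}\\&\ge F(y)+\frac a\kappa-\frac{\|g\|^2}{4\mu\kappa^2}\ \ge\ F(y)+\frac a{2\kappa}.\end{aligned}$$
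Thus the stage-$t$ optimal value increases by at least $a/(2\kappa)$ for the sampled realization. It does not decrease for the others. Consequently,
$$\delta_1\ge\frac{d_2+\delta_2}{2\kappa},\qquad\delta_t\ge\frac{\underline p\,(d_{t+1}+\delta_{t+1})}{2\kappa}\quad(2\le t<T).$$
Chaining these inequalities gives $K_T\delta_1\ge d_2+\dots+d_T$.

Let $\mathbb E_k$ denote expectation given iterations $0,\dots,k-1$, and extend the forward pass to stage $T$. For each $t$,
$$\mathbb E_k\big[f_t(x_t^k,x^k_{t-1},\xi_t^k)+\mathcal Q^{k-1}_{t+1}(x_t^k)\big]=\mathbb E_k\big[V_t^{k-1}(x^k_{t-1})\big].$$
Summing over $t$ gives $\mathrm{UB}_{k-1}=\mathrm{LB}_{k-1}+\mathbb E_k[d_2+\dots+d_T]$. Therefore
$$K_T\,\mathbb E_k[\mathrm{LB}_k-\mathrm{LB}_{k-1}]\ge\mathrm{UB}_{k-1}-\mathrm{LB}_{k-1}\ge v_*-\mathrm{LB}_{k-1}.$$
Since $\mathrm{LB}_k\le v_*$, both claims follow. ∎

### 4.3 Optimality of the exponent

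In the next example, the first stage follows Lemma 2.2 and each later stage amplifies the previous state in the forward pass. In the backward pass, the new cut sends the decision back to zero. The large later states therefore affect only the constant terms of the first-stage cuts.

**Theorem 4.2.** *Let $T\ge2$ and $\kappa\ge52$. There are a deterministic problem satisfying (H1), with quadratic costs and polytopes $\mathcal X_t$, and initial trial points with the following property. Both $v_*-\mathrm{LB}_k$ and $\mathrm{UB}_k-v_*$ are positive constant multiples of $\rho^{2k}$, where*
$$\rho^2\ge\exp\Big(-\frac32\Big(\frac{16}\kappa\Big)^{T-1}\Big).$$

**Proof.** *The instance.* Let $s=\sqrt\kappa/4$ and $B_t=4\sum_{j=t}^{T-1}s^{2j}$, with $B_T=0$. We use the construction of Section 2.3 with $\eta=1/2$. Then $c\le2$ and $b\le3\rho^2/(1-\rho^2)$.

The quantity $2b-3c$ is continuous in $\rho$. It tends to $0$ as $\rho\to0$ and to $+\infty$ as $\rho\to1$. We can thus choose $\rho$ so that
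$$2b=3c+B_1. \tag{10}$$
This gives $\rho^{-2}\le1+6/B_1$. Since $B_1\ge4(\kappa/16)^{T-1}$, the bound on $\rho^2$ follows.

Let $h=3c+4s^2$ and take $n\ge6$ satisfying (3). In particular, $\rho^{n-2}\le1/3$. By diagonal dominance, the eigenvalues of $H-4s^2I$ lie in $[0,12]$.

Set $x_0=0$, $\mathcal X_t=s^{t-1}\Sigma$ for $t<T$, and $\mathcal X_T=\{0\}$. Take $\phi_1=0$ and
$$\phi_2(y,x)=\|y-2sx\|^2+\langle(H-4s^2I)x,x\rangle,\qquad\phi_t(y,x)=\|y-2sx\|^2\quad(t\ge3).$$
These functions are convex, and their Hessians have norm at most $8s^2+26\le\kappa$. The zero trajectory is optimal, so $v_*=0$.

Start from $x_t^0=s^{t-1}z_0$. We show by induction on $k$ that $x_t^k=s^{t-1}z_k$ for $1\le t<T$, and that
$$\begin{aligned}\mathcal C_2^k(y)&=\tfrac12\|y\|^2+2\ell_k(y),\\ \mathcal C^k_{t+1}(y)&=\tfrac12\|y\|^2+8s^2\langle x_t^k,y\rangle-B_t\rho^{2k}\qquad(2\le t<T).\end{aligned} \tag{11}$$
Once these formulas hold through iteration $k$, the subproblem of stage $t\in\{2,\dots,T-1\}$ at state $x$ amounts to minimizing on $\mathcal X_t$
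$$\|y-2sx\|^2+\|y\|^2+\max_{0\le i\le k}\big[8s^2\langle x_t^i,y\rangle-B_t\rho^{2i}\big]. \tag{12}$$

*Backward pass of iteration $k$.* We argue backward in $t$. At stage $T$, the solution is $y=0$. For $2\le t<T$, take $x=x^k_{t-1}$ in (12). At $y=0$ the term $i=k$ attains the maximum, and the corresponding gradient is $(8s^3-4s)x^k_{t-1}\ge0$. Hence $y=0$ is again optimal.

It follows that $\mathcal C_t^k-\frac12\|\cdot\|^2$ is the tangent of $\phi_t(0,\cdot)$ at $x^k_{t-1}$, lowered by $B_t\rho^{2k}$. For $t\ge3$ we have $\phi_t(0,x)=4s^2\|x\|^2$, which gives the second line of (11). For $t=2$ we have $\phi_2(0,x)=\langle Hx,x\rangle$, and $h+B_2=2b$ by (10). This gives the first line.

*Forward pass of iteration $k+1$.* The first-stage objective is $\|y\|^2+2\max_{i\le k}\ell_i(y)$. By Lemma 2.2, $x_1^{k+1}=z_{k+1}$.

For $2\le t<T$, take $x=s^{t-2}z_{k+1}$ in (12). The quadratic part is minimized at $y=s^{t-1}z_{k+1}$. The maximum is at least $-B_t\rho^{2k}$ throughout $\mathcal X_t$, so it suffices to show that no term exceeds this value at $y$.

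If $i\not\equiv k+1\pmod n$, term $i$ equals $-B_t\rho^{2i}\le-B_t\rho^{2k}$. Otherwise $i\le k+1-n$. Since $8s^{2t}\le2B_t$, term $i$ is then at most
$$B_t\rho^{2i}(2\rho^n-1)\le-\tfrac13B_t\rho^{2i}\le-B_t\rho^{2k}.$$
This completes the induction.

Finally, $\mathrm{UB}_k$ is a positive multiple of $\rho^{2k}$ because the costs are positive definite quadratic forms. Moreover,
$$\mathrm{LB}_k=\|z_{k+1}\|^2+2\ell_k(z_{k+1})=(\rho^2-2c\rho-2b)\rho^{2k},$$
and the constant is negative because $c\ge\rho$. ∎

On deterministic problems, the worst-case number of iterations needed to multiply $v_*-\mathrm{LB}_0$ by $\varepsilon$ therefore lies between
$$\frac23\Big(\frac\kappa{16}\Big)^{T-1}\log\frac1\varepsilon\qquad\text{and}\qquad\Big\lceil(2\kappa)^{T-1}\log\frac1\varepsilon\Big\rceil .$$
This growth is caused by the decomposition. The total cost has condition number at most $2(\kappa+1)$ for every $T$, so an accelerated projected gradient method needs only $O(\sqrt\kappa\log(1/\varepsilon))$ iterations.

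## 5 Conclusion and extensions

We showed that keeping all quadratic cuts does not accelerate QCSC, and we found the sharp leading constant $1/2$ for quadratic objectives and for the asymptotic rate on twice continuously differentiable ones. For SQDP, we proved linear convergence and showed that the exponent of the condition number is exactly $T-1$.

Several cases are not settled. For general smooth objectives, we only know that the constant lies between $1/2$ and $1$. For unconstrained quadratics started from several cuts, the asymptotic constant lies between $1/4$ and $1/2$, since the proof of Theorem 2.1 c) also applies there. None of our lower bounds combines a quadratic objective, no constraints, and a single starting point. For SQDP, the best base in the exponential bound remains open, as does the effect of constraints that couple the stages.

## A Complexity analysis of QCSC

Let $x_*$ solve (1), and set
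$$\Delta_k=\tilde f_*-\Gamma_k(x_k),\qquad E_k=\tilde f(x_k)-\tilde f_* .$$
The sequence $(\Delta_k)$ is nonincreasing, and $0\le\Delta_k\le t_k\le\Delta_k+E_k$. We begin with the usual one-step estimate.

**Lemma A.1.** *For every $k\ge1$, we have $\Delta_{k+1}+E_{k+1}\le\kappa(\Delta_k-\Delta_{k+1})$.*

**Proof.** Smoothness of $f$ gives
$$\Delta_{k+1}+E_{k+1}\le\tilde f(x_{k+1})-q_{\tilde f}(x_{k+1},x_k)\le\frac L2\|x_{k+1}-x_k\|^2 .$$
Since $\Gamma_{k+1}\ge\Gamma_k$ and $x_k$ minimizes the $\mu$-convex function $\Gamma_k$ on $X$, we also have $\Delta_k-\Delta_{k+1}\ge\frac\mu2\|x_{k+1}-x_k\|^2$. ∎

In particular, $\Delta_k$ and $E_k$ tend to zero geometrically, $x_k\to x_*$, and $S_j=\sum_{k\ge j}\Delta_k$ is finite.

To gain a factor of two, we show that on average $E_k$ is at least about $\Delta_k$. Otherwise, too many iterates would make obtuse angles with each other at $x_*$. The computation is a weighted form of the argument of Rankin (1955).

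**Lemma A.2.** *Let $j\ge2$. Suppose there is a positive semidefinite matrix $H$ such that, for all $u,v\in\{x_*,x_j,x_{j+1},\dots\}$,*
$$\tilde f(u)-q_{\tilde f}(u,v)\le\tfrac12\langle H(u-v),u-v\rangle\le\tilde f(u)-q_{\tilde f}(u,v)+\tfrac\mu2\|u-v\|^2. \tag{13}$$
*Then $S_j\le K\Delta_{j-1}$ and $S_j\le\frac K{K+1}S_{j-1}$.*

**Proof.** Let $u_k=H^{1/2}(x_k-x_*)$. Since $\langle\nabla\tilde f(x_*),x_k-x_*\rangle\ge0$, the second inequality of (13) gives $\|u_k\|^2\le2E_k$ for $k\ge j$. For $j\le i<k$, the first inequality gives
$$\Delta_k+E_k\le\tilde f(x_k)-q_{\tilde f}(x_k,x_i)\le\tfrac12\|u_k-u_i\|^2\le E_k+E_i-\langle u_i,u_k\rangle .$$
Thus $\langle u_i,u_k\rangle\le E_i-\Delta_k$.

Let $\beta=\sqrt\kappa$ and $\gamma=\beta/(1+\beta)$, so that $\sum_{l\ge1}\gamma^l=\beta$. The kernel $\gamma^{|i-k|}$ is positive semidefinite. Therefore
$$\begin{aligned}0\le\frac12\sum_{i,k\ge j}\gamma^{|i-k|}\langle u_i,u_k\rangle&\le(1+\beta)\sum_{k\ge j}E_k-\beta\sum_{k\ge j}(1-\gamma^{k-j})\Delta_k\\&\le(1+\beta)\Big(\sum_{k\ge j}E_k-\gamma S_j+\beta\Delta_j\Big).\end{aligned}$$

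Summing Lemma A.1 gives $S_j+\sum_{k\ge j}E_k\le\kappa\Delta_{j-1}$. Combining the two estimates,
$$S_j\le\frac{\kappa+\beta}{1+\gamma}\Delta_{j-1}=\frac{\beta(\beta+1)^2}{2\beta+1}\Delta_{j-1}\le K\Delta_{j-1}.$$
The second claim follows from $\Delta_{j-1}=S_{j-1}-S_j$. ∎

**Proof of Theorem 2.1.** a) Lemma A.1 gives $t_{k+1}\le\kappa(\Delta_k-\Delta_{k+1})\le\kappa(t_k-t_{k+1})$. Moreover, $t_1\le\tilde f(x_1)-q_{\tilde f}(x_1,x_0)\le LD^2/2$.

b) Condition (13) holds everywhere with $H=\nabla^2f$. By Lemma A.2,
$$S_j\le e^{-(j-2)/(K+1)}K\Delta_1\qquad(j\ge2).$$
Let $J=\lceil\kappa\rceil$, so that $J\ge K$ because $\kappa\ge4$. Monotonicity gives $J\Delta_{j+J-1}\le S_j$. Summing Lemma A.1 over $J$ steps gives $Jt_{i+J}\le\kappa\Delta_i$ for $i\ge1$. Hence
$$t_{j+2J-1}\le\Delta_{j+J-1}\le e^{-(j-2)/(K+1)}\frac{LD^2}2 .$$
It remains to take $j=2+\big\lceil(K+1)\log\frac{LD^2}{2\bar\varepsilon}\big\rceil$.

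c) Let $H=\nabla^2f(x_*)+\frac\mu2I$. On a small ball around $x_*$ we have $\nabla^2f\preceq H\preceq\nabla^2f+\mu I$, so (13) holds there. Lemma A.2 then applies for all large $j$. We conclude using $t_{k+1}\le\kappa\Delta_k\le\kappa S_k$. ∎

## B Proof of Proposition 3.3

We first prescribe the iterates and the cuts, and then construct a smooth function with these cuts.

*One cycle.* Let $n=\lfloor\kappa/242\rfloor$ and $\sigma=1/50$, and let $\mathbf 1\in\mathbb R^n$ be the vector of ones. Set $z_0=\mathbf 1$. For $1\le k\le n+1$, let $z_k$ have its first $k-1$ entries equal to $\sigma$ and its other entries equal to $-1$. Thus $z_{n+1}=\sigma z_0$. With the convention $x(0)=\sigma$, define
$$\ell_0(x)=\langle\mathbf 1,x\rangle-\frac n2,\qquad\ell_j(x)=\ell_0(x)+2n\big[x(j-1)-2x(j)+\sigma\big]\quad(1\le j\le n).$$

For $j,k\ge1$, we have $(\ell_j-\ell_0)(z_0)\le-2n(1-\sigma)$ and
$$(\ell_j-\ell_0)(z_k)=\begin{cases}0&\text{if }j<k,\\4n(1+\sigma)&\text{if }j=k,\\2n(1+\sigma)&\text{if }j>k.\end{cases} \tag{14}$$
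Since $\ell_0(z_k)\ge-3n/2$ and $\ell_0(z_0)=n/2$, it follows that $\ell_k(z_k)\ge n/2$ for $0\le k\le n$.

Fix $1\le k\le n+1$. Let $\lambda_j=\frac{1+\sigma}{2n}(1-2^{j-k})$ for $1\le j<k$, and let $\lambda_0=1-\sum_{1\le j<k}\lambda_j>0$. Checking each coordinate shows that $z_k+\sum_{j<k}\lambda_j\nabla\ell_j=0$. By (14), $z_k$ therefore minimizes $\frac12\|\cdot\|^2+\max_{j<k}\ell_j$.

*Repeating the cycle.* For integers $p\ge0$, set
$$z_{p,k}=\sigma^pz_k,\qquad\ell_{p,j}(x)=\sigma^{2p}\ell_j(\sigma^{-p}x).$$
For all $j$ and $x$, we have $\ell_j(x)\le n(7\|x\|_\infty+4\sigma-\frac12)$. Hence, for every integer $r\ge1$,
$$\ell_j(\sigma^rz_k)\le-\frac n4,\qquad\sigma^{2r}\ell_j(\sigma^{-r}z_k)\le\frac n4. \tag{15}$$
Since $-\frac32n\sigma^{2r}>-\frac n4$, the first inequality shows that cuts from earlier cycles lie below $\ell_{p,0}$ at $z_{p,1},\dots,z_{p,n+1}$. They do not change the minimizers found above.

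Order the pairs $a=(p,k)$ with $0\le k\le n$ lexicographically, recalling that $z_{p,n+1}=z_{p+1,0}$. We have shown that each $z_a$ other than the first minimizes $\frac12\|\cdot\|^2+\max_{a'<a}\ell_{a'}$.

*The objective.* Let $g_a=\nabla\ell_a$, so that $\|g_{p,k}\|\le\frac{11}2n\sigma^p$. For distinct pairs $a=(p,k)$ and $a'=(p',j)$, the values computed within one cycle and (15) give
$$\ell_a(z_a)-\ell_{a'}(z_a)\ge\frac n4\sigma^{2\min(p,p')}\ge\frac{\|g_a-g_{a'}\|^2}{2\kappa}. \tag{16}$$
These are the interpolation conditions of Taylor et al. (2017). Since our family is infinite, we give the function explicitly:
$$f(x)=\min_u\Big\{\frac\kappa2\|x-u\|^2+\sup_a\Big(\ell_a(u)+\frac{\|g_a\|^2}{2\kappa}\Big)\Big\}.$$
This is the Moreau envelope of a finite convex function, so it is convex and $\kappa$-smooth. Keeping one term of the supremum gives $f\ge\ell_a$. Taking $u=z_a-g_a/\kappa$ and using (16) gives $f(z_a)\le\ell_a(z_a)$.

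Thus $\ell_a$ is the tangent of $f$ at $z_a$, and QCSC started at $z_0$ generates the points $z_a$ in order. Letting $p\to\infty$ shows that $\tilde f(0)=0$ and $\nabla\tilde f(0)=0$, so $\tilde f_*=0$.

Finally, $\tilde f(z_0)=n$ and $\tilde f(z_{p,k})\ge\frac n2\sigma^{2p}$. The iterates of index at most $i$ belong to cycles $p\le i/(n+1)\le242\,i/\kappa$. The result follows from $484\log50<2000$. ∎
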